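\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\abs}[1]{\lvert{#1}\rvert}
\newcommand{\eemph}[1]{\textbf{\textit{#1}}}
\DeclareMathOperator{\range}{range}
\def\tp{\mathsf{T}}
\def\one{\mathbf{1}}
\def\wu{\omega^{\mathrm{u}}}
\def\jtoi{{j \to i}}

\begin{document}

\title{On Link Repair and Worst-Case Buffer Size\\ for Bittide Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study the elastic buffers of a bittide system whose links fail and
  are repaired while it runs, with each repaired link started at the
  midpoint of its buffers. We use a fluid model with bidirectional
  links, bounded oscillator drift, and measurement errors of at most
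  $\delta$. Drift, errors and failures are all worst-case. On a fixed
  network of diameter $d$, buffers of size $O(\delta\log d)$ are known
  to suffice. We construct networks on which repairs force every
  controller, even a centralized one, to use buffers of size
  $\Omega(\delta d)$, and of size $\Omega(\delta n/\log n)$ in terms of
  the number of nodes. These networks stay connected, and the failures
  may be arbitrarily rare. If any two nodes may be linked, then
  proportional control after reframing and proportional-integral
  control need buffers of size $\delta\,2^{\Omega(n)}$. In contrast, a
  static local rule with two frequency settings, separated by at least
  twice the spread of the oscillators, needs buffers of size only
  $O(\delta\ell)$ under any pattern of failures. Here $\ell<n$ is the
  length of the longest path, and this dependence on $\ell$ is optimal.
\end{abstract}

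\section{Introduction}

In a bittide system, each node steers its oscillator using the
occupancies of the buffers on its incoming links. As long as no buffer
overflows or underflows, the nodes are logically synchronous and
computation can be scheduled ahead of time~\cite{bms,logical}. Buffer
memory is overhead, and so one would like to know how much is needed.

Lall, Ca\c{s}caval, Izzard and Spalink~\cite{centering} showed that one
reset of a proportional controller, called \emph{reframing}, returns
every buffer to its midpoint. They suggested that this could simplify
the handling of failures. Their proof needs the buffer offsets to be
\emph{feasible}, which is arranged by recording all of them at one
instant during boot. A long-running system cannot keep to this
arrangement. Links fail and come back, and the offset of a repaired link
is recorded when it returns, while the other links are carrying data.
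Failure handling is listed as unresolved in the report on the bittide
hardware~\cite{hardware}, and changes to the network are left for future
work in~\cite{rotation}.

There is reason to hope that repairs are harmless. A repaired link is
centered whatever the phase difference between its ends, so only the
later \emph{change} in that difference uses buffer space. A repair
disturbs no other buffer, and the controller may have as long as it
likes to settle before the next one.

We show that in the worst case repairs are not harmless, and we find
their cost. Throughout, links are bidirectional, oscillators drift within
$\pm\rho$ of a nominal frequency, and occupancies are measured to within
$\delta$. An adversary chooses the drift, the errors and the failures.
\begin{enumerate}[(i)]
\item There are networks with $n$ nodes and diameter $d$ on which every
  controller needs buffers of size $\Omega(\delta d)$ and
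  $\Omega(\delta n/\log n)$. This holds for centralized controllers with
  unlimited tuning range. The networks have degree three and stay
  connected, and only $O(\log d)$ links ever fail
  (Theorem~\ref{thm:lower}).
\item If any two nodes may be linked, then a controller that drives the
  sum of the measured relative occupancies at each node to zero needs
  buffers of size $\delta\,2^{\Omega(n)}$. This covers proportional
  control after reframing, and proportional-integral control
  (Theorem~\ref{thm:exp}).
\item Suppose that each node raises its frequency by $\mu\geq4\rho$ when
  one of its buffers is above a suitable mark, and otherwise does
  nothing. Then buffers of size $O(\delta\ell)$ suffice under any
  failures and repairs, where $\ell$ bounds the length of a path
  (Theorem~\ref{thm:guard}). No controller has a better dependence on
  $\ell$.
\end{enumerate}
For centralized controllers that may step the clock phases, we also show
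that the lower bound has the right order in $d$, and nearly the right
order in the number of repairs (Theorem~\ref{thm:sharp}). In terms of
$n$ alone, a factor $\log n$ remains between our bounds.

\section{Prior work}

The dynamics of bittide were modeled in~\cite{bms}, and
proportional-integral control was analyzed in~\cite{res}. Buffers are
centered by reframing in~\cite{centering}, and by pulses along a
spanning tree in~\cite{rotation}. All of these results are for a fixed
network.

On a fixed network, bounding the buffers is the problem of
\emph{gradient clock synchronization}, introduced by Fan and
Lynch~\cite{fanlynch}. When the tuning range is a large enough constant
multiple of the drift, the optimal phase difference between neighbors is
$\Theta(\delta\log d)$~\cite{llw,ko}. Lenzen~\cite{lenzen} recently
showed that the logarithm need only multiply the short-term variation of
the errors. Our lower bound holds however slowly the errors vary.

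The closest work is that of Kuhn, Locher and Oshman~\cite{klo} and Kuhn,
Lenzen, Locher and Oshman~\cite{kllo} on dynamic networks. There, a new
link may start with a phase difference of order $\delta d$, and the task
is to remove it. The logarithmic bound is recovered on links that have
been present for a time proportional to $d$, and such a delay is
necessary. These lower bounds do not apply to bittide, which never has
to remove the initial difference. Indeed, Theorem~\ref{thm:sharp} shows
that a few repairs cost a centralized controller very little. The
obstruction found here builds up over many repairs.

We use several known ideas. Hiding a phase shift behind measurement
errors is the shifting argument of Lundelius and Lynch~\cite{ll}, and
our counter uses signed digits as in~\cite{avizienis}. The exponential
bound is modeled on series-parallel charge pumps~\cite{makowski}. It
concerns products of projections onto finitely many affine subspaces,
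whose orbits Meshulam~\cite{meshulam} proved to be bounded. Our local
rule is a version, with a dead zone, of the classical rule of catching
up with the leading clock~\cite{st}. Its analysis uses a maximum over
weighted walks, as in~\cite{llw,lenzen}. The new point there is that a
wide enough dead zone prevents repairs from increasing this maximum.

\section{Notation and preliminaries}

Graphs are simple and undirected, with nodes $1,\dots,n$. Each
\eemph{link} $\{i,j\}$ consists of two directed \eemph{edges} $j\to i$
and $i\to j$. As in~\cite{centering}, $B$ is the incidence matrix and
$D$ is the destination incidence matrix, so that
\[
  (B^\tp\theta)_\jtoi=\theta_j-\theta_i
  \qquad\qquad
  (Dx)_i=\sum_{j\mid\jtoi}x_\jtoi
\]
The matrix $-DB^\tp$ is the Laplacian. For a walk $P$, we write
$\abs{P}$ for its number of edges and $x(P)$ for the sum of $x$ over
them. A \eemph{path} is a walk whose nodes are distinct.

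An edge vector $x$ is \eemph{antisymmetric} if $x_{i\to j}=-x_\jtoi$,
and is a \eemph{circulation} if also $Dx=0$. Among antisymmetric
vectors, the circulations are the orthogonal complement of
$\range(B^\tp)$. A circulation vanishes on every bridge. We extend
vectors by zero to absent links, and write $\Pi_G$ for the orthogonal
projection onto the circulations supported on $G$. The vectors $x$ and
$\Pi_Gx$ have the same sum around every cycle of $G$.

We need two standard results. If $\Pi_1,\dots,\Pi_r$ are orthogonal
projections, then $(\Pi_r\cdots\Pi_1)^s x$ converges, as $s\to\infty$,
to the projection of $x$ onto the intersection of their
ranges~\cite{halperin}. If a random variable satisfies $\abs{Z}\leq a$,
then Jensen's inequality and Hoeffding's lemma~\cite{hoeffding} give
\begin{equation}
  \label{eqn:hoeffding}
  e^{\E Z}\leq \E\, e^{Z}\leq e^{\E Z+a^2/2}
\end{equation}

\section{The bittide control system}

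We start from the fluid model of~\cite{centering}, and add drift,
measurement error and link failures. The clock phase of node $i$
satisfies
\begin{equation}
  \label{eqn:phase}
  \dot\theta_i(t)=\wu_i(t)+c_i(t)
  \qquad \theta_i(0)=0
  \qquad \abs{\wu_i(t)-\omega_0}\leq\rho
\end{equation}
Here $\wu_i$ is the unknown uncontrolled frequency, $c_i$ is the
correction, and $\rho>0$. The buffer at node $i$ for the edge $j\to i$
has occupancy $\beta_\jtoi=\theta_j-\theta_i+\lambda_\jtoi$. The constant
$\lambda_\jtoi$ is set when the link comes up. It cannot be changed while
the link is in use, since that would drop or repeat frames.

\subsection{Model}

The \eemph{wiring graph} $H$ contains all of the possible links, and
$G(t)$ is the subgraph of links that are up at time $t$. An
\eemph{event} is the failure or repair of one link, and both ends learn
of it at once. Events occur at distinct positive times, with finitely
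many in any bounded interval. Links start at the midpoint
$\beta^{\mathrm{off}}$, and so the relative occupancy
$x=\beta-\beta^{\mathrm{off}}$ of a link that is up is
\begin{equation}
  \label{eqn:occ}
  x_\jtoi(t)=\bigl(\theta_j(t)-\theta_i(t)\bigr)
  -\bigl(\theta_j(t_{ij})-\theta_i(t_{ij})\bigr)
\end{equation}
where $t_{ij}$ is the time of its latest repair, or zero if it has been
up since boot. The vector $x$ is antisymmetric. Node $i$ obtains the
\eemph{reading}
\[
  y_\jtoi(t)=x_\jtoi(t)+\varepsilon_\jtoi(t)
  \qquad \abs{\varepsilon_\jtoi(t)}\leq\delta
\]
where $\delta>0$. A \eemph{run} is a choice of events, frequencies $\wu$
and errors $\varepsilon$, together with the resulting trajectory. Its
\eemph{excursion} is the supremum of $\abs{x_e(t)}$ over all times and
all edges that are up. An excursion of $b$ calls for buffers of $2b$
frames.

A controller is \eemph{static and local} if $c_i(t)$ is a function of
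the current readings at node $i$. This is the kind preferred
in~\cite{centering}. Our main lower bound is for a much larger class.

\begin{defn}
  A \eemph{centralized controller} is a deterministic causal rule for
  which the closed loop has a unique solution. It may use $H$, all
  events and all readings. At each repair it is also told the exact
  value of $\theta_j(t_{ij})-\theta_i(t_{ij})$. Its corrections may be
  unbounded, and may include steps in phase. A step made at the time of
  an event takes effect after the event.
\end{defn}

Even these controllers are subject to conservation of frames~\cite{bms}.

\begin{lemma}
  \label{lem:cons}
  If $P$ is a closed walk, then $x(P)$ is constant for as long as all of
  its links are up.
\end{lemma}
\begin{proof}
  The terms $\theta_j(t)-\theta_i(t)$ in~\eqref{eqn:occ} sum to zero
  around $P$.
\end{proof}

At boot all of these sums are zero, and this is what makes centering
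possible. A repair creates new cycles, whose sums record the relative
occupancies at that instant. No control action can then remove them.

\section{Approach}

\paragraph{Accumulating errors.}
If nodes $u$ and $v$ are $L$ links apart, then the adversary can move
$\theta_u-\theta_v$ by $\pm\delta L$ without changing any reading.
Repairing a link between $u$ and $v$ locks this displacement into a
cycle. However, that link must fail again before a second displacement
can be hidden, and the controller could then undo the first. We prevent
this by storing the displacements in long paths, which are switched in
and out like the digits of a counter. The counter follows a random walk,
so its large digits rarely change. If the excursion is $b$, then on
average each round adds $\delta L$ to a weighted total of cycle sums,
and the switching loses only $O(b)$. The total is bounded in terms of
$b$, and so $b$ must be of order $\delta L$.

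\paragraph{Amplifying errors.}
A controller that balances the sum at each node makes the relative
occupancies behave like electrical currents. By reconnecting cycles in
series and in parallel, a fixed number of extra nodes can double the
current.

\paragraph{Guard control.}
Our controller ignores relative occupancies below a mark $h$. We measure
each walk by the sum of $x_e-h$ over its edges. A new edge contributes
$-h$, so if no walk has measure above $h$, then a repair cannot increase
the largest measure. Between events, measurement errors can raise it
only to $O(\delta\ell)$. A mark of that order is therefore enough.

\section{Main results}

\subsection{A lower bound for every controller}

We first construct the counter. Let $s_1,\dots,s_M$ be independent
uniform signs, and let $z_r=s_1+\dots+s_r$, with $z_0=0$. For an integer
$\kappa\geq0$, let $z_r^\kappa$ be the last multiple of $2^\kappa$ in
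the list $z_0,\dots,z_r$. Define
\[
  g_r^\kappa=z_r^\kappa-z_r^{\kappa+1}
  \qquad\qquad
  V_\kappa=\sum_{r=1}^M\abs{z_r^\kappa-z_{r-1}^\kappa}
\]

\begin{lemma}
  \label{lem:counter}
  We have $g_r^\kappa\in\{-2^\kappa,0,2^\kappa\}$, $V_\kappa\leq M$, and
  $\E V_\kappa\leq2^{-\kappa}M$.
\end{lemma}
\begin{proof}
  The value $z^\kappa$ changes, by $\pm2^\kappa$, exactly when the walk
  has moved a distance $2^\kappa$ from it. Hence $V_\kappa\leq M$. Since
  its last visit to a multiple of $2^{\kappa+1}$, the walk has stayed at
  distance less than $2^{\kappa+1}$ from $z_r^{\kappa+1}$. The value
  $z_r^\kappa$ is taken at or after that visit, which gives the claim
  about $g_r^\kappa$. Let $J_r$ be the number of changes of $z^\kappa$ up
  to step $r$. Then $(z_r-z_r^\kappa)^2+4^\kappa J_r-r$ is a martingale
  that starts at zero. Hence $\E J_M\leq4^{-\kappa}M$, and the result
  follows since $V_\kappa=2^\kappa J_M$.
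\end{proof}

Next we define the network $H_K$. Let $K\geq1$ and $L=2^K$. Take $2K+1$
paths of $L$ links each, which start at a node $u$ and are otherwise
disjoint. These links never fail. One of the paths is the \eemph{main
path}, and its far end is $v$. The others are the \eemph{arms}, and we
name each arm by its far end $a$. Their weights $w_a$ are the $2K$
numbers $\pm2^\kappa$ with $0\leq\kappa<K$. Add the \eemph{chord}
$\{u,v\}$, and for each arm add the two \eemph{switches} $\{a,u\}$ and
$\{a,v\}$. Only these $4K+1$ links may be down.

The graph has $(2K+1)L+1$ nodes. The links that never fail form a
spanning tree of diameter $2L$. Deleting $u$ and $v$ from a path leaves
at most three pieces of at most $L$ nodes each, and so no path has more
than $3L+1$ links.

\begin{thm}
  \label{thm:lower}
  For every centralized controller on $H_K$ there is a run, with at most
  $5L^2$ repairs, whose excursion is at least $\delta L/11$. The events
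  may be as far apart, and the errors may vary as slowly, as desired.

  The same holds, with the bound $\delta L/52$, on a wiring graph of
  maximum degree three with $O(L\log L)$ nodes. In this graph also, only
  $4K+1$ links may be down, and the others form a spanning tree of
  diameter $O(L)$.
\end{thm}
\begin{proof}
  Call an arm \emph{parked} if its switch to $u$ is in use, and
  \emph{engaged} if its switch to $v$ is in use. Initially the chord is
  down, every arm is parked, the unused switches are down, and the
  errors are zero. Let $M=L^2$. We construct one run for each choice of
  signs $s_1,\dots,s_M$. Let $b$ be the largest excursion among these
  $2^M$ runs, which we may assume is finite. Write
  $X=\theta_u-\theta_v$. This is the sum of $x$ along the main path from
  $u$ to $v$, and so $\abs{X}\leq Lb$.

  \emph{The runs.} There are $M$ rounds. When round $r$ starts, at time
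  $t_r$, the chord is down and each arm has exactly one switch up. The
  distance from $u$ to $v$ is therefore $L$. Let $\phi_i$ be $\delta$
  times the distance from $i$ to $v$ in $G(t_r)$. Let $T$ be a constant
  with $\rho T\geq\delta n$. The round has four stages.
  \begin{enumerate}[1.]
  \item For $t_r\leq t\leq\tau_r=t_r+T$, set
    \[
      \wu_i=\omega_0+\frac{s_r\phi_i}{T}
      \qquad\qquad
      \varepsilon_\jtoi=-s_r(\phi_j-\phi_i)\frac{t-t_r}{T}
    \]
    These satisfy the bounds of the model, since
    $\abs{\phi_j-\phi_i}\leq\delta$ on every link that is up.
  \item At time $\tau_r$ repair the chord. Return all uncontrolled
    frequencies to $\omega_0$, and ramp the errors back to zero.
  \item Move arms one at a time, until the arm of weight $\pm2^\kappa$ is
    engaged exactly when $g_r^\kappa=\pm2^\kappa$. To move an arm, repair
    its unused switch and then fail the old one.
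  \item Fail the chord.
  \end{enumerate}
  The ramps, and the waits between events, may be as long as desired.

  Let $\theta^0$ be the trajectory that stage~1 would have with
  $\wu=\omega_0\one$ and $\varepsilon=0$. It depends only on
  $s_1,\dots,s_{r-1}$. With the actual errors, the trajectory
  $\theta^0+s_r\phi\,(t-t_r)/T$ gives the same readings, and hence the
  same corrections. It is therefore the actual trajectory. Since
  $\phi_u-\phi_v=\delta L$, we obtain
  \begin{equation}
    \label{eqn:gain}
    \E\bigl[s_rX(\tau_r)\bigr]=\delta L
  \end{equation}

  \emph{The stored total.} Let $A_a$ be the sum of $x$ along the arm from
  $u$ to $a$. Define
  \[
    \Lambda_a=\begin{cases}
      A_a+x_{a\to u} & \text{if $a$ is parked}\\
      A_a+x_{a\to v}-X & \text{if $a$ is engaged}
    \end{cases}
    \qquad\qquad
    W=-\sum_a w_a\Lambda_a
  \]
  where an arm changes status at the instant its new switch is repaired.
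  Each $\Lambda_a$ is the sum around a closed walk of at most $2L+1$
  edges. Hence $W(0)=0$ and
  \begin{equation}
    \label{eqn:cap}
    \abs{W}\leq2(L-1)(2L+1)\,b\leq4Mb
  \end{equation}
  By Lemma~\ref{lem:cons}, $W$ changes only when an arm changes status.
  Suppose that this happens at time $t$ in round $r$. The new switch has
  $x=0$ and the old one has $\abs{x}\leq b$. The chord has been up since
  $\tau_r$, and so $\abs{X(t)-X(\tau_r)}\leq b$. Thus, to within $2b$,
  the sum $\Lambda_a$ changes by $-X(\tau_r)$ if the arm becomes engaged,
  and by $X(\tau_r)$ if it becomes parked.

  After round $r$, the engaged arms have total weight
  $\sum_{\kappa<K}g_r^\kappa=z_r-z_r^K$. The arms of weight
  $\pm2^\kappa$ that move in this round have total absolute weight
  $\abs{g_r^\kappa-g_{r-1}^\kappa}$. The round therefore increases $W$
  by at least
  \[
    s_rX(\tau_r)-Lb\,\abs{z_r^K-z_{r-1}^K}
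    -2b\sum_{\kappa<K}\abs{g_r^\kappa-g_{r-1}^\kappa}
  \]
  We have $\sum_r\abs{g_r^\kappa-g_{r-1}^\kappa}\leq
  V_\kappa+V_{\kappa+1}$. Summing over the rounds, and
  using~\eqref{eqn:gain} and Lemma~\ref{lem:counter}, the final value of
  $W$ satisfies
  \begin{equation}
    \label{eqn:total}
    \E W\;\geq\; M\delta L-Mb-2b\sum_{\kappa\geq0}\tfrac32\,2^{-\kappa}M
    \;=\;M(\delta L-7b)
  \end{equation}
  With~\eqref{eqn:cap}, this gives $b\geq\delta L/11$. In every run the
  chord is repaired $M$ times, and the number of switch repairs is at
  most $\sum_\kappa2^{-\kappa}(V_\kappa+V_{\kappa+1})\leq4M$.

  \emph{Degree three.} Add two paths $u=u_0,u_1,\dots,u_{4K}$ and
  $v=v_0,v_1,\dots,v_{2K}$ that never fail. Number the arms
  $p=1,\dots,2K$ in order of nondecreasing $\abs{w_a}$, so that
  $p\leq2\kappa+2$ for the arms of weight $\pm2^\kappa$. Let arm $p$
  start at $u_{2p}$, and let its switches go to $u_{2p-1}$ and $v_p$.
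  Every node now has degree at most three. Use the same four stages, and
  extend the walks that define $\Lambda_a$ along the new paths, so that
  they still start and end at $u$. These walks have at most $6L$ edges,
  since $2K\leq L$, and so~\eqref{eqn:cap} becomes $\abs{W}\leq12Mb$.
  When an arm moves, the walks from $u_{2p-1}$ to $u$ and from $v_p$ to
  $v$ increase the error from $2b$ to $(3p+1)b\leq(6\kappa+7)b$. The
  switching loss in~\eqref{eqn:total} becomes
  $\sum_{\kappa\geq0}(6\kappa+7)\frac32 2^{-\kappa}Mb=39Mb$. Hence
  $\delta L\leq(1+39+12)\,b$.
\end{proof}

The theorem says that a phase difference must move by $\delta L/11$
while its link is up. It therefore also limits other ways of starting a
link. Suppose that $\abs{c_i}\leq\mu$, and that a repaired link first
runs for a time at most $\tau$ with virtual buffers, as links do during
boot in~\cite{centering}. Suppose it is then given any initial fill, and
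that all real buffers stay within $b$ of their midpoints. Then on $H_K$
\[
  2b+2(\mu+\rho)\tau\geq\delta L/11
\]
Thus either the buffers or the waiting time must grow linearly with the
diameter.

\subsection{Controllers that balance the sum of the occupancies}

We now turn to the linear controllers. In this subsection $\wu$ is a
fixed constant vector, and the errors are antisymmetric.

\begin{defn}
  A controller is \eemph{balancing} if $Dy(t)\to0$ whenever, from some
  time on, the graph is fixed and connected and the errors are constant.
\end{defn}

One example is $c=kDy+q$ with $k>0$ after an ideal reframing, which
makes $\wu+q$ a multiple of $\one$~\cite{centering}. Then $\eta=Dy$
satisfies $\one^\tp\eta=0$ and $\dot\eta=kDB^\tp\eta$, and so
$\eta\to0$. Another is the proportional-integral controller with
positive gains, for which $\ddot\eta=DB^\tp(k_P\dot\eta+k_I\eta)$.

While the graph and the errors are fixed, $y$ changes only by elements
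of $\range(B^\tp)$, on which $D$ is injective. Under a balancing
controller, $y$ therefore converges to $\Pi_Gy$. We call this
\eemph{settling}. Below we let the system settle after each event and
each change of errors, and we calculate with the limits. This is
justified because there are finitely many such steps, and each limit is
a continuous function of $x$. By waiting long enough at each step, a run
comes as close as desired to the calculated values.

\begin{lemma}
  \label{lem:rewire}
  Suppose the controller is balancing, the errors are zero, and $x$ is a
  circulation on a connected graph $G$. Let $G'\subseteq H$ be connected.
  There is a finite sequence of events, through connected graphs, that
  ends at $G'$ with relative occupancies as close as desired to
  $\Pi_{G'}x$.
\end{lemma}
\begin{proof}
  First repair the links of $G'\setminus G$. The vector $x$ remains a
  circulation, and so it is unchanged. Then fail and repair each link $e$
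  of $G\setminus G'$ in turn. This projects $x$ onto the circulations on
  $(G\cup G')\setminus\{e\}$. The intersection of these subspaces is the
  space of circulations on $G'$, and so by~\cite{halperin} repeating the
  sweep brings the state as close as desired to $\Pi_{G'}x$. Finally,
  fail the links of $G\setminus G'$ one at a time. The resulting
  projections are nonexpansive and fix $\Pi_{G'}x$.
\end{proof}

\begin{thm}
  \label{thm:exp}
  Let $H$ be the complete graph on $n\geq3$ nodes. For every balancing
  controller there is a run, in which $G(t)$ is always connected and the
  events are as far apart as desired, whose excursion is at least
  $\frac{\delta}{2}\,2^{\lfloor(n-3)/192\rfloor}$.
\end{thm}
\begin{proof}
  Start from any connected graph. We may apply Lemma~\ref{lem:rewire}
  with a disconnected target by first joining its components with
  bridges, since this does not change the circulations. Say that a
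  triangle \emph{holds} $\alpha$ if $x=\alpha$ on its three edges in one
  direction of travel. Let $\alpha_j=(256/123)^j\,2\delta/3$. We show by
  induction that $3+192j$ nodes are enough to produce a triangle that
  holds $\alpha_j$, to any accuracy, without disturbing disjoint
  triangles stored on the other nodes. The stored triangles are included
  in every target graph.

  For $j=0$, rewire three nodes into a path $p\to q\to r$. Set
  $\varepsilon=-\delta$ on these two edges. Their links are bridges, and
  so after settling they have $y=0$ and $x=\delta$. Repair the link
  $\{r,p\}$, which leaves $y$ a circulation, and then remove the errors.
  The sum of $x$ around the triangle is $2\delta$, and so after settling
  it holds $\alpha_0$.

  For the induction step, produce $64$ disjoint triangles that hold
  $\alpha_j$, one after another. At most $189$ nodes store finished
  triangles while the next is made, and so $3+192(j+1)$ nodes are enough.
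  At the end there are three further nodes, which we call $u,v,o$. Keep a
  path of two edges from each triangle. Form eight branches from $u$ to
  $v$, each consisting of eight of these paths in series and nine
  connecting links on which $x=0$. Add the return path $v\to o\to u$, on
  which also $x=0$, and rewire to this graph.

  The resulting circulation has one value $I$ along a given branch, and
  one value $J$ along the return path. The sum around the cycle that they
  form is preserved, and so $25I+2J=16\alpha_j$. Thus all branches have
  the same $I$, and $J=8I=128\alpha_j/41$. Now rewire to the triangle
  $v\to o\to u\to v$. It holds $2J/3=\alpha_{j+1}$, which completes the
  induction. The result follows since $\alpha_j>2^j\delta/2$.
\end{proof}

We have not tried to optimize the exponent, and the run uses at least
exponentially many repairs. Note that the oscillators are perfectly
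stable, and that at most two links are in error at any time.

\subsection{A static local controller}

We now show that a very simple controller avoids this growth.

\begin{defn}
  The \eemph{guard controller} with mark $h>0$ and step $\mu>0$ is
  \[
    c_i(t)=\begin{cases}
      \mu & \text{if $y_\jtoi(t)>h+\delta$ for some edge $j\to i$ that is up}\\
      0 & \text{otherwise}
    \end{cases}
  \]
\end{defn}

Thus $c_i=0$ if all incoming edges have $x\leq h$, and $c_i=\mu$ if one
of them has $x>h+2\delta$. Our results apply to every absolutely
continuous solution of the closed loop. If the readings are sampled and
held, then such a solution always exists.

In this subsection we subtract $(\omega_0-\rho)t$ from all phases, which
does not change $x$. Then $c_i\leq\dot\theta_i\leq c_i+2\rho$. With
$\nu=\mu+2\rho$, we have $0\leq\dot\theta_i\leq\nu$ and
$\abs{\dot x_e}\leq\nu$. Define the \eemph{excess} of a walk $P$ in
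$G(t)$ by
\[
  \chi(P,t)=x(P)(t)-h\abs{P}
\]
Let $\pi_i(t)$ be the supremum of the excess over all walks in $G(t)$
that end at $i$. We include the walk with no edges, so that
$\pi_i\geq0$. The first lemma limits how far a node can advance.

\begin{lemma}
  \label{lem:lead}
  Suppose all $\pi_i(t_0)$ are finite and $0\leq\nu s\leq h$. Under the
  guard controller, for every node $i$,
  \[
    \theta_i(t_0+s)-\theta_i(t_0)\leq\pi_i(t_0)+2\rho s
  \]
\end{lemma}
\begin{proof}
  For $t\in[t_0,t_0+s]$ let $f_i(t)=\theta_i(t)-\theta_i(t_0)-\pi_i(t_0)$.
  An edge that is up at $t_0$ satisfies
  $\pi_i(t_0)\geq\pi_j(t_0)+x_\jtoi(t_0)-h$. For as long as it stays up,
  we therefore have $x_\jtoi(t)\leq h+f_j(t)-f_i(t)$. An edge repaired
  after $t_0$ has $x\leq\nu s\leq h$. Hence any node that maximizes
  $f_i(t)$ has $c_i(t)=0$. The function $\max_if_i$ is Lipschitz, and at
  almost every time its derivative equals that of a maximizer, which is
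  at most $2\rho$. At $t_0$ its value is at most zero.
\end{proof}

The second lemma shows that the end of a path follows its start.

\begin{lemma}
  \label{lem:follow}
  Suppose the path $P=(i_0\to\dots\to i_p)$ is up throughout $[t-T,t]$,
  and let $P_q$ consist of its first $q$ edges. Under the guard
  controller there exist $q\in\{0,\dots,p\}$ and $s\in[0,T]$, with $q=0$
  or $s=T$, such that
  \[
    \chi(P,t)\leq\chi(P_q,t-s)+\theta_{i_0}(t)-\theta_{i_0}(t-s)
    -\mu s+2\delta p
  \]
\end{lemma}
\begin{proof}
  On $[t-T,t]$ define $\psi_q=\theta_{i_0}-\chi(P_q,\cdot)$.
  By~\eqref{eqn:occ}, this differs from $\theta_{i_q}$ by a constant.
  Also $\psi_{q-1}-\psi_q=x_{i_{q-1}\to i_q}-h$. Hence $\psi_q$ grows at
  rate at least $\mu$ while $\psi_q<\psi_{q-1}-2\delta$.

  Start at index $p$ and time $t$. From an index $q\geq1$ and a time
  $t'$, go back to the latest time $t''\in[t-T,t']$ at which
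  $\psi_q\geq\psi_{q-1}-2\delta$, and continue from there with index
  $q-1$. Then
  \[
    \psi_q(t')\geq\psi_{q-1}(t'')+\mu(t'-t'')-2\delta
  \]
  If there is no such time, then
  $\psi_q(t')\geq\psi_q(t-T)+\mu(t'-t+T)$, and we stop at index $q$ and
  time $t-T$. We also stop on reaching index zero. If we stop at index
  $q$ and time $t-s$, then adding these inequalities gives
  $\psi_p(t)\geq\psi_q(t-s)+\mu s-2\delta p$, which is the claim.
\end{proof}

\begin{thm}
  \label{thm:guard}
  Let $\ell\geq1$, $\mu>2\rho$, and
  \[
    b>\frac{8\delta\ell}{1-2\rho/\mu}
  \]
  Use the guard controller with mark $h=3b/4$ and step $\mu$. In every
  run in which no $G(t)$ has a path of more than $\ell$ links, we have
  $\abs{x_e(t)}<b$ at all times on all edges that are up. The graph need
  not be connected, and the events may be arbitrarily close together.
\end{thm}
\begin{proof}
  Let $R=b/4$ and $T=R/\mu$. Then $h=3R$ and $\nu T<2R$, and the
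  assumption on $b$ says that
  \begin{equation}
    \label{eqn:R}
    R>2\delta\ell+2\rho T
  \end{equation}
  Let $\Psi=\max_i\pi_i$. We show that $\Psi<R$ at all times. Applied to
  single edges this gives $x_e<h+R=b$, and antisymmetry then gives
  $x_e>-b$.

  We have $\Psi(0)=0$. If $\Psi$ is finite, then no closed walk has
  positive excess. By Lemma~\ref{lem:cons} this remains true until the
  next event. Until then, $\Psi$ is a maximum over finitely many paths,
  and so it is continuous. A failure cannot increase $\Psi$. Neither can
  a repair made while $\Psi\leq h$, because a walk that crosses the new
  link $r$ times has excess at most
  \[
    (r+1)\Psi-rh\leq\Psi
  \]
  Hence, if the claim is false, there is a first time $t$ at which $\Psi$
  reaches $R$, and it does so continuously. We disregard any event at
  time $t$ itself.

  Let $P=(i_0\to\dots\to i_p)$ be a path with $\chi(P,t)=R$. Each initial
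  segment of $P$ has excess in $[0,R]$, since both it and the rest of $P$
  have excess at most $R$. Every edge of $P$ therefore has
  \[
    x_e(t)\geq h-R=2R>\nu T
  \]
  Since each edge starts at zero, it follows that $t>T$ and that $P$ has
  been up throughout $[t-T,t]$. Take $q$ and $s$ from
  Lemma~\ref{lem:follow}. If $q=0$, then
  \[
    R\leq\nu s-\mu s+2\delta\ell\leq2\rho T+2\delta\ell
  \]
  If $s=T$, then Lemma~\ref{lem:lead} gives
  \[
    R\leq\chi(P_q,t-T)+\pi_{i_0}(t-T)+2\rho T-\mu T+2\delta\ell
  \]
  The first two terms sum to at most $\pi_{i_q}(t-T)\leq R=\mu T$. So
  again $R\leq2\rho T+2\delta\ell$. Both cases contradict~\eqref{eqn:R}.
\end{proof}

If $\mu\geq4\rho$, then any $b>16\delta\ell$ will do. Since $H_K$ has no
path longer than $3L+1$, Theorems~\ref{thm:lower} and~\ref{thm:guard}
show that the optimal worst-case excursion, over wiring graphs with no
path longer than $\ell$, is $\Theta(\delta\ell)$ as $\ell\to\infty$. On
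this class of networks, memory, communication and an unlimited tuning
range together gain only a constant factor. We may always take
$\ell=n-1$, and so for $n$ nodes the optimum lies between
$\Omega(\delta n/\log n)$ and $O(\delta n)$.

The guard does not itself center the buffers or make the frequencies
converge. However, it can be added to any other controller whose output
is clipped to $[-\mu_0,\mu_0]$, such as a clipped reframing controller.
We regard that output as part of $\wu$, and apply
Theorem~\ref{thm:guard} with $\rho+\mu_0$ in place of $\rho$. The guard
has no effect until a reading exceeds $h+\delta$.

\subsection{Sharpness of the construction}

To force an excursion of order $\delta L$, Theorem~\ref{thm:lower} uses
diameter $O(L)$, together with $O(L^2)$ repairs of $O(\log L)$
unreliable links. Our last result shows that none of these can be much
reduced. Part~(b) uses the exponential potential of online
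learning~\cite{cbl}.

\begin{thm}
  \label{thm:sharp}
  Suppose $H$ has $m$ edges. For each of the following classes of runs,
  there is a centralized controller that uses steps in phase and has at
  most the stated excursion.
  \begin{enumerate}[(a)]
  \item Every $G(t)$ is connected with diameter at most $d$: excursion
    $6\delta d$.
  \item There are at most $N$ repairs: excursion
    $2\delta\sqrt{2(N+1)\ln(m+2N)}$.
  \item All but $f$ given links are always up: excursion
    $13\cdot2^f\delta$.
  \end{enumerate}
\end{thm}
\begin{proof}
  Each controller takes a sample at time zero, just after each event, and
  at least once every $\delta/(2\rho)$ units of time. It steps the phases
  at each sample, and otherwise sets $c=0$. Between samples, any phase
  difference drifts by at most $\delta$. At a sample, the controller
  knows $\theta_j-\theta_i$ to within $\delta$ on every link that is up.

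  (a) Step the phases so that the measured differences vanish on a
  breadth-first spanning tree. Until the next sample, any two phases
  differ by at most $(2d+1)\delta$. Now use~\eqref{eqn:occ}.

  (b) Fix $\sigma>0$, and let $\Phi(x)=\sum_e\exp(x_e/\sigma)$, summed
  over the edges that are up. Let $\Phi^*=\min_\phi\Phi(x+B^\tp\phi)$,
  which is constant between events. Step the phases by a minimizer $\phi$
  of $\Phi(y+B^\tp\phi)$. These minima are attained, because both edges
  of each link appear in the sum. Let $\hat y=y+B^\tp\phi$. If any link
  is up, let $p_e=\exp(\hat y_e/\sigma)/\Phi(\hat y)$. Optimality gives
  $Bp=0$, and so $p^\tp(x-\hat y)$ is unaffected by changes of phase.
  Until the next sample we have $\abs{x_e-\hat y_e}\leq2\delta$.
  Apply~\eqref{eqn:hoeffding} with $Z=(x_e-\hat y_e)/\sigma$ and $e$
  drawn from $p$. The upper bound, and the lower bound applied to each
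  shift of $x$, give
  \[
    \Phi(x)\leq\gamma\,\Phi(\hat y)\,e^{p^\tp(x-\hat y)/\sigma}
    \leq\gamma\,\Phi^*
    \qquad\text{where }\gamma=e^{2\delta^2/\sigma^2}
  \]
  Initially $\Phi^*\leq m$. A failure does not increase $\Phi^*$, and a
  repair raises it to at most $\Phi(x)+2\leq\gamma\Phi^*+2$. Hence
  $\Phi(x)\leq\gamma^{N+1}(m+2N)$ at all times, and so
  \[
    \abs{x_e}\leq\sigma\ln(m+2N)+2(N+1)\delta^2/\sigma
  \]
  Minimizing over $\sigma$ gives the result.

  (c) For each of the $2^f$ possible graphs $F$, let $C_F$ be the set of
  $\phi\in\R^n$ with $\abs{\phi_j-\phi_i}\leq\delta$ on all links of $F$.
  The controller stores vectors $\xi_F$, which are initially zero, and
  estimates the phases by $\hat\theta=\sum_F\xi_F$. From each sample
  until the next, it maintains
  \begin{equation}
    \label{eqn:inv}
    \xi_G=0\qquad\quad \theta-\hat\theta\in3C_G\qquad\quad
    \xi_F\in3C_F\ \text{ for all }F
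  \end{equation}
  where $G$ is the graph at the earlier sample. At time zero no step is
  needed. Suppose that at the next sample the graph is $G'$, which may
  equal $G$. Choose any phase vector $\theta'$ consistent with the current
  measurements, so that $\theta-\theta'\in2C_{G'}$. By~\eqref{eqn:inv}
  there is a decomposition $\theta'-\hat\theta=\alpha+\alpha'$ with
  $\alpha\in3C_G$ and $\alpha'\in2C_{G'}$. Choose one, and set
  $\xi_G=\alpha$. At this point
  \begin{equation}
    \label{eqn:mid}
    \theta-\sum_F\xi_F=\alpha'+(\theta-\theta')\in4C_{G'}
  \end{equation}
  Now step the phases by $-(\xi_{G'}+\alpha')$, and set $\xi_{G'}=0$. The
  estimation error is then in $2C_{G'}$, and so~\eqref{eqn:inv} holds for
  $G'$ until the following sample.

  While a link is up, the vectors $\xi_F$ for graphs $F$ without that link
  keep the values that they had in~\eqref{eqn:mid} at its repair, or at
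  time zero if it has been up since boot. They therefore cancel
  in~\eqref{eqn:occ}. By~\eqref{eqn:inv} and~\eqref{eqn:mid}, the other
  terms contribute at most $(3\cdot2^f+3)\delta+(3\cdot2^f+4)\delta$.
\end{proof}

Together with Theorem~\ref{thm:lower}, this shows that the optimal
worst-case excursion of a centralized controller is $\Theta(\delta d)$ in
terms of the diameter, and $\delta\,2^{\Theta(f)}$ in terms of the number
of unreliable links. On the graphs $H_K$ with $N=5L^2$ repairs, it is
$\delta\sqrt N$ to within a factor $O(\sqrt{\log N})$.

\section{Conclusions}

Centering each link as it comes up does not make repairs free. In the
worst case, repairs raise the required buffer size from logarithmic to
linear in the diameter, whatever the controller. Under controllers that
balance the sum of the occupancies, they can make it exponential in the
number of nodes. A static local guard prevents this, and has the optimal
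dependence on the length of the longest path.

Several questions remain. We have not closed the factor $\log n$ between
our bounds in terms of the number of nodes. The guard relies on
bidirectional links to turn an underflow at one end into an overflow at
the other, so it does not settle the case of one-way links. Finally, our
lower bounds coordinate the errors with the failures, and they do not
determine the buffer size needed when these are independent and random.

\end{document}
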